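# Worst-Case Sensitivity Separates Concatenation from Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity $\mathbb S$ of Davis et al. (2021) measures how far a network's output moves when its layers are perturbed independently at random. At depth $N$ it equals $\log N+O(1)$ both for the Catformer, which concatenates layer outputs, and for a pre-norm residual network, which adds them. Training updates, however, are correlated across layers. We ask what happens when the perturbations keep their sizes but an adversary chooses their directions.

For ReLU feedforward modules of any fixed width, the resulting worst-case sensitivity is $\Theta(N)$ for pre-norm and $(\gamma^2+o(1))\log^2N$ for the Catformer, with an explicit $\gamma^2\le3$. The Catformer's rate is optimal, since every linear wiring of these modules has worst-case sensitivity $\Omega(\mathbb S^2)$. Its stability also extends to finite weight perturbations, simultaneously for all inputs and depths.

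## A. Related Work

**Sensitivity** Davis et al. (2021), formalizing the amplification effect of Liu et al. (2020), decompose sensitivity as a sum $\sum_i\rho_i$ of layer contributions. Concatenation and pre-norm addition have the same contributions, so the decomposition cannot distinguish them. The worst-case version $\mathbb S^*$ introduced here does. The table summarizes our results at fixed width, with $H_N$ the harmonic number.

| Architecture | $\rho_i$ | $\mathbb S$ | $\mathbb S^*$ |
|---|---|---|---|
| Post-norm | $1/2$ | $(N-1)/2$ | $\Theta(N^2)$ |
| Pre-norm, AdMin, RescaleNet | $1/i$ | $H_N-1$ | $\Theta(N)$ |
| Branches scaled by $N^{-1/2}$ | $1/N$ | $1-1/N$ | $\Theta(N)$ |
| Catformer | $1/i$ | $H_N-1$ | $(\gamma^2+o(1))\log^2N$ |

**Correlated updates** It is well known that updates accumulate coherently along a residual stream (Yang et al., 2024), and Theorem 2 quantifies this effect. Large et al. (2024) obtain worst-case control in root-mean-square (RMS) operator norms by weighting branches by $1/N$. That scaling also makes their total random contribution vanish.

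Closest in spirit is Zhou & Bordelon (2026), who build on Chizat (2025). They argue that a stream as wide as the total number of hidden units retains both randomness and feature learning. Their analysis concerns limiting dynamics of specified optimizers over a fixed number of steps. Theorem 4 is nonasymptotic and covers every perturbation in a norm ball.

**Concatenation and random ReLU networks** Littwin et al. (2020) bound the fluctuations of the DenseNet tangent kernel at a fixed input, independently of depth. Bounds uniform over inputs are known for expansive networks (Hand & Voroninski, 2018) and for feedforward networks whose width is polynomial in depth (Dirksen et al., 2025). These works do not treat simultaneous adversarial perturbations of all layers. Our bounds do, and they hold even at width one.

**Techniques** Replacing ReLU gates by independent coins at a fixed input is due to Hanin & Nica (2020). To handle all inputs we use the sign-flipping count of Wendel (1962) and Cover (1965); Hanin & Rolnick (2019) give related bounds on activation regions. The exact constant uses an energy increment argument, as in regularity lemmas, and the net argument from Milman's (1971) proof of Dvoretzky's theorem. Standard facts on nets and concentration on the sphere are in Vershynin (2018, Chapters 4–5).

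## B. Worst-Case Sensitivity Proofs

This section defines worst-case sensitivity and proves the bounds that hold for every architecture.

**Notation** We write $|\cdot|$ for Euclidean and spectral norms and $|\cdot|_F$ for the Frobenius norm. Let $\langle u,v\rangle=u^Tv/\dim u$, with RMS norm $\|u\|=\langle u,u\rangle^{1/2}$. Operator norms $\|A\|$ and adjoints $A^*$ refer to these normalized inner products.

**Modules** Fix widths $h\ge d\ge1$ and put $a=h/d$. Unless stated otherwise, constants $C,c>0$ depend only on $a$. The modules are
$$F_i(z)=V_i\,\phi(W_iz),\qquad \phi(t)=\sqrt2\max(t,0).$$
The matrix $W_i$ has $h$ rows and i.i.d. $\mathcal N(0,1/\dim z)$ entries. The matrix $V_i\in\mathbb R^{d\times h}$ is uniform among those with orthonormal rows. All matrices are independent.

**Architectures** Fix an input $x_1$ with $\|x_1\|=1$. For $2\le i\le N$, let
$$z_i=Q_ix_{i-1},\qquad y_i=F_i(z_i)+e_i,\qquad x_i=A_ix_{i-1}+B_iy_i. \tag{1}$$
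Here $A_i,B_i,Q_i$ are deterministic matrices and $e_i\in\mathbb R^d$ is a perturbation. As in Davis et al. (2021), normalization divides by a constant, which we absorb into these matrices.

Streams are unperturbed unless marked with a tilde. We assume that $z_i\ne0$ almost surely and $\mathbb E\|x_N\|^2>0$. Then $J_i=\partial x_N/\partial e_i$ exists at $e=0$ almost surely.

**Definition 1** (Worst-case sensitivity). Let $g_i\sim\mathcal N(0,I_d)$ be independent, and put
$$Z=\max_{\|e_i\|\le\|z_i\|}\Big\|\sum_iJ_ie_i\Big\|,\qquad 
\mathbb S^*=\frac{\mathbb EZ^2}{\mathbb E\|x_N\|^2},\qquad 
\mathbb S=\frac{\mathbb E\big\|\sum_i\|z_i\|J_ig_i\big\|^2}{\mathbb E\|x_N\|^2}.$$

The quantity $\mathbb S$ is the sensitivity of Davis et al. under their convention that each module has sensitivity one. Both definitions give each layer a perturbation of the same size.

**Proposition 1** (Gradient characterization). *We have*
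$$Z=\max_{\|v\|=1}\sum_i\|z_i\|\,\|J_i^*v\|. \tag{2}$$
*Let $p=\dim x_N$, and let $\hat\rho_i=\|z_i\|^2|J_i|_F^2/p$ be the contribution of layer $i$ to the numerator of $\mathbb S$, given the weights. Then*
$$Z\ge\sqrt{\frac{2d}{\pi p}}\ \sum_i\sqrt{\hat\rho_i}.$$

*Proof.* Write the norm as a maximum over $v$ and maximize over each $e_i$ separately. This gives (2). For $g\sim\mathcal N(0,I_p)$ it follows that $Z\|g\|\ge\sum_i\|z_i\|\|J_i^*g\|$. Now average over $g$, using $\mathbb E\|g\|\le1$ and $J_i^*=(d/p)J_i^T$. Concavity of the square root gives $\mathbb E|J_i^Tg|\ge\sqrt{2/\pi}\,|J_i|_F$, which finishes the proof. ∎

This argument applies to any differentiable network, including those with gates, attention or exact LayerNorm. If $\hat\rho_i\gtrsim1/i$, it gives $Z^2\gtrsim Nd/p$. A polylogarithmic worst case then requires a stream of nearly linear width.

**Lemma 1** (Module moments). *For fixed $z\ne0$ and $w,w'$,*
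$$\mathbb E\big[(\nabla F(z)w)(\nabla F(z)w')^T\big]=\langle w,w'\rangle I_d,\qquad F(z)=\nabla F(z)z. \tag{3}$$
*The law of $Y=F(z)/\|z\|$ is rotation invariant and does not depend on $z$. The variable $\xi=\|Y\|^2$ has mean $1$ and variance at most $5/d$.*

*Proof.* The entries of $V$ are uncorrelated with variance $1/h$. Replacing a row $\omega$ of $W$ by $-\omega$ shows that
$$\mathbb E\big[2\cdot\mathbf 1_{\omega z>0}(\omega w)(\omega w')\big]=\langle w,w'\rangle.$$
Together with homogeneity, this proves (3). The claims about the law of $Y$ follow from the invariance of $V$ and $W$.

Next, $d\xi$ is the product of $|\phi(\zeta)|^2$, where $\zeta\sim\mathcal N(0,I_h)$, and an independent $\mathrm{Beta}(d/2,(h-d)/2)$ variable, read as $1$ if $h=d$. Hence
$$\mathbb E\xi^2=\frac{h^2+5h}{d^2}\cdot\frac{d(d+2)}{h(h+2)}\le1+\frac5d.\qquad∎$$

We will use the following consequence of Hölder's inequality:
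$$r\ge0,\quad\mathbb Er^2=1,\quad\mathbb Er^4\le1+5/d\quad\Longrightarrow\quad(\mathbb Er)^2\ge\frac d{d+5}. \tag{4}$$

**Theorem 1** (Square law). *Every architecture (1) satisfies $\mathbb S^*\ge\frac d{d+5}\,\mathbb S^2$.*

*Proof.* The first-order change in the stream satisfies $u_1=0$ and
$$u_i=A_iu_{i-1}+B_i\big(\nabla F_i(z_i)Q_iu_{i-1}+e_i\big).$$
First take $e_i=\|z_i\|g_i$ and put $U_i=\mathbb E[u_iu_i^T]$. Cross terms vanish under $V_i\mapsto-V_i$ or $g_i\mapsto-g_i$. By (3),
$$U_i=A_iU_{i-1}A_i^T+\Big(\frac{\operatorname{tr}(Q_iU_{i-1}Q_i^T)}{\dim z_i}+\mathbb E\|z_i\|^2\Big)B_iB_i^T. \tag{5}$$

Now take the admissible perturbation $e_i=\|z_i\|y_i/\|y_i\|$, with $e_i=0$ if $y_i=0$. Call the resulting change $u_i'$. Given the earlier layers, $e_iy_i^T$ has mean $\mu\|z_i\|^2I_d$, where $\mu=\mathbb E\sqrt\xi$.

By (3) again, $\mathbb E[u_i'x_i^T]$ obeys (5) with the source term $\mathbb E\|z_i\|^2$ multiplied by $\mu$. It therefore equals $\mu U_i$, and
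$$\mathbb E\big[Z\|x_N\|\big]\ge\mathbb E\langle u'_N,x_N\rangle=\mu\,\mathbb S\,\mathbb E\|x_N\|^2.$$
Apply Cauchy–Schwarz and (4). ∎

## C. Worst-Case Sensitivity Derivations

From now on $x_1\in\mathbb R^d$ and $z_i=x_{i-1}$.

### C.1. Weighted Residual

After normalization, a weighted residual network has the form
$$x_i=\sqrt{1-\rho_i}\,x_{i-1}+\sqrt{\rho_i}\,y_i,\qquad0\le\rho_i<1.$$
By (3) and (5), $\mathbb E\|x_i\|^2=1$ and $\mathbb S=\sum_i\rho_i$.

**Theorem 2** (Addition). *For every depth and width,*
$$\frac d{d+5}\Big(\sum_i\sqrt{\rho_i}\Big)^2\le\mathbb S^*\le d\,\Big(\sum_i\sqrt{\rho_i}\Big)^2.$$

*Proof.* By Lemma 1, the ratios $r_i=\|x_i\|/\|x_{i-1}\|$ are independent. They satisfy $\mathbb Er_i^2=1$ and
$$\operatorname{Var}r_i^2=4\rho_i(1-\rho_i)/d+\rho_i^2\operatorname{Var}\xi\le5/d.$$
Choose $e_i=x_i/r_i$. The later layers are homogeneous, so $J_ie_i=\sqrt{\rho_i}\,x_N/r_i$. Since $\|x_N\|=\prod_ir_i$, we get
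$$\mathbb E\big[Z\|x_N\|\big]\ge\sum_i\sqrt{\rho_i}\,\mathbb Er_i.$$
Cauchy–Schwarz and (4) give the lower bound.

Each layer preserves the second moment of a tangent vector. Given layers $2,\dots,i$, the mean of $|J_i|_F^2$ is therefore $d\rho_i$. The upper bound follows by applying Minkowski's inequality to $Z\le\sum_i\|x_{i-1}\|\,|J_i|_F$. ∎

**Pre-norm** Here $\rho_i=1/i$, so $\mathbb S^*=\Theta(N)$. The finite perturbations $e_i=\delta\|\tilde x_{i-1}\|x_i/\|x_i\|$ give exactly
$$\tilde x_N=x_N\prod_i\big(1+\delta\sqrt{\rho_i}/r_i\big).$$
Since $r_i\to1$ almost surely, the relative change is at least $(2-o(1))\delta\sqrt N$. Module outputs are rescaled by the partial products. The effect therefore persists if we measure their concatenation, as we do for the Catformer.

### C.2. Catformer

Now $x_i=(x_{i-1},y_i)\in\mathbb R^{id}$. Again $\mathbb E\|x_i\|^2=1$, and (5) gives $\mathbb S=H_N-1$. With $Y$ as in Lemma 1 and an independent $G\sim\mathcal N(0,I_d)$, define
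$$\kappa=1+\frac{d+2}{h+2},\qquad\gamma=\mathbb E\|Y+\sqrt\kappa\,G\|.$$

**Theorem 3** (Concatenation). *For all $N\ge2$ and all $d$, we have $\mathbb S^*\le C\log^2N$. For fixed $d,h$, as $N\to\infty$,*
$$\frac{\mathbb S^*}{\log^2N}\to\gamma^2,\qquad\frac Z{\|x_N\|\log N}\to\gamma\quad\text{in probability}.$$

Note that $\gamma^2\le1+\kappa\le3$. As $d\to\infty$ with $a$ fixed, $\gamma^2\to2+1/a$. At the usual expansion factor $a=4$, a wide Catformer is thus asymptotically within a factor $9/4$ of the bound in Theorem 1.

**Theorem 4** (Finite perturbations). *There is a function $K$ of the weights $(W_i,V_i)_{i\ge2}$, with*
$$\mathbb P(K>e^{Ct})\le e^{-td}\qquad(t\ge1),$$
*such that the following holds almost surely for all $N\ge2$, all inputs and all $\delta\le1/K$ simultaneously. Suppose that either*

1. *vectors with $\|e_i\|\le\delta\|\tilde x_{i-1}\|$ are added to the module outputs, or*
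2. *every $W_i$ and $V_i$ is changed by a matrix of norm $\|\cdot\|\le\delta$.*

*Then*
$$\|\tilde x_N-x_N\|\le(N^{K\delta}-1)\,\|x_N\|.$$

The perturbations may depend on the weights and the input, so they may come from any optimizer. The Catformer tolerates module perturbations of order $1/\log N$, whereas pre-norm tolerates at most order $1/\sqrt N$.

The reason is that layers $k+1,\dots,2k$ write to different coordinates, so their perturbations combine in squares. They move the stream by $O(\delta)$ in total, and there are only about $\log_2N$ such windows. The work lies in showing that later layers amplify this movement by a bounded factor.

## D. Catformer Details

### D.1. Estimates uniform over inputs

Let $\Phi_{k,m}:\mathbb R^{kd}\to\mathbb R^{md}$ be the map computed by layers $k+1,\dots,m$. Call $x\in\mathbb R^{kd}$ *regular* if no preactivation of any later layer vanishes when the network is started from $x$.

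A *pattern* $s$ assigns a sign to each hidden neuron in these layers. Its *frozen network* has linear modules $V_iD_iW_i$, where $D_i$ is diagonal with entry $\sqrt2$ for a positive sign and $0$ otherwise. The *coin model* is the frozen network of an independent, uniformly random pattern.

**Lemma 2** (Independent gates).

1. *At a fixed nonzero input, the module Jacobians have the joint law of the modules in the coin model.*
2. *Suppose a property of frozen modules has probability $q$ in the coin model. Then the probability that it holds for the pattern of some regular $x\in\mathbb R^{kd}$ is at most $(eam/k)^{kd}q$.*

*Proof.* Fix $s$ and let $n=(m-k)h$. The frozen preactivations are linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^{kd}$. By induction over layers, $x$ has pattern $s$ exactly when $s_b\ell_b(x)>0$ for all $b$.

Negating a neuron's row of $W_i$ together with its column of $V_i$ preserves the law of the weights. It leaves every frozen module unchanged and negates only that neuron's form. Average over all $2^n$ such flips.

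For fixed $x$, almost surely exactly one flip gives it pattern $s$. Summing over $s$ proves (1). The number of flips for which some $x$ has pattern $s$ is the number of regions cut out by the forms. This is at most $\sum_{l\le kd}\binom nl\le(eam/k)^{kd}$, and summing over $s$ proves (2). ∎

Almost surely all these forms are nonzero, so almost every $x$ is regular.

In the coin model $\xi=\eta^TP\eta/d$, where $P=V^TV$ is a rank $d$ projection. The vector $\eta=D\zeta$ has independent, centered, subgaussian coordinates of variance one. The Hanson–Wright inequality (Rudelson & Vershynin, 2013), in its moment generating function form, gives
$$\mathbb Ee^{\lambda(\xi-1)}\le e^{C\lambda^2/d}\qquad(|\lambda|\le cd). \tag{6}$$

Let $\Psi_k(x,e)$ be the stream at layer $2k$ when it starts from $x$ at layer $k$ and receives perturbations $e=(e_{k+1},\dots,e_{2k})$.

**Lemma 3** (Uniform estimates). *Fix $k,t\ge1$. With probability at least $1-4e^{-tkd}$, the following hold.*

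- ***Distortion*** *For all $j\ge0$, $m=2^jk$, $m\le m'\le2m$, regular $x$ and $w\neq0$,*
$$\left|\log\frac{\|\nabla\Phi_{k,m'}(x)w\|}{\|\nabla\Phi_{k,m}(x)w\|}\right|\le Ct\,2^{-j/4}. \tag{7}$$
- ***Writing*** *For all $x,e$, we have $|\Psi_k(x,e)-\Psi_k(x,0)|\le e^{Ct}|e|$.*
- ***Reading*** *For all $x\in\mathbb R^{2kd}$, we have $\big(\sum_{k<i\le2k}|W_ix_{<i}|^2\big)^{1/2}\le e^{Ct}|x|$, where $x_{<i}$ consists of the first $i-1$ blocks.*

*Proof.* We treat the three estimates separately.

**Distortion** Fix $j$ and work in the coin model. Condition on the layers up to $m$. Let $H$ be the range of the frozen map from layer $k$ to layer $m$, which has dimension $kd$.

Propagate a fixed unit vector of $H$. At layer $i\in(m,2m]$, the logarithm of its squared norm increases by
$$\theta_i=\log\frac{i-1+\xi_i}i,$$
where the $\xi_i$ are independent copies of $\xi$. Since $|\log(1+v)-v|\le v^2$ for $v\ge-1/2$, we have $\sum_i|\mathbb E\theta_i|\le5/(md)$.

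Each $\theta_i$ is $1/m$-Lipschitz in $\xi_i$. Symmetrizing with an independent copy $\xi'$ and using (6) gives
$$\mathbb Ee^{\lambda(\theta_i-\mathbb E\theta_i)}\le\mathbb E\cosh\frac{\lambda(\xi-\xi')}m\le e^{C\lambda^2/(m^2d)}\qquad(|\lambda|\le cmd).$$
Apply Doob's inequality with $\lambda=\pm c2^{j/2}kd$. All partial sums of the $\theta_i$ are at most $\varepsilon=C_1t2^{-j/4}$ in absolute value, except with probability
$$2\exp\big(Ckd-cC_1t2^{j/4}kd\big).$$

Take a union bound over a $1/4$-net of the unit sphere of $H$, of size at most $9^{kd}$. Let $T$ be the frozen map from layer $m$ to layer $m'$. The net estimate for quadratic forms gives
$$\big|\|Tu\|^2-1\big|\le2(e^\varepsilon-1)\qquad\text{for all unit }u\in H.$$
Also $\|Tu\|^2\ge1/2$, because $Tu$ contains $u$. Considering $\varepsilon\le1/6$ and $\varepsilon>1/6$ separately, these two bounds imply $|\log\|Tu\|^2|\le5\varepsilon$.

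Lemma 2 transfers this to all regular points at the cost of a factor $(2^{j+1}ea)^{kd}$. For large $C_1$, the total failure probability is at most $e^{-(j+1)tkd}$. Its sum over $j$ is at most $2e^{-tkd}$.

**Writing** Fix any pattern on layers $k+1,\dots,2k$, and fix $e$. The frozen response satisfies $u_k=0$ and
$$|u_i|^2\le|u_{i-1}|^2+4|W_iu_{i-1}|^2+2|e_i|^2.$$
Since $W_i$ is independent of $u_{i-1}$, we have $|W_iu_{i-1}|^2\le|u_{i-1}|^2\chi_i/(kd)$ with independent $\chi_i\sim\chi^2_h$. Therefore
$$|u_{2k}|^2\le2|e|^2e^{4\chi/(kd)},\qquad\chi\sim\chi^2_{kh}.$$
Use $\mathbb P(\chi>\tau)\le2^{kh/2}e^{-\tau/4}$ and a union bound over all $2^{kh}$ patterns and a $1/2$-net of size $5^{kd}$. Except with probability $e^{-tkd}$, every frozen response has operator norm at most $e^{Ct}$. The map $e\mapsto\Psi_k(x,e)$ is continuous and piecewise affine, and its linear parts are frozen responses. The claim follows.

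**Reading** For fixed $x$, the sum is at most $|x|^2\chi/(kd)$ with $\chi\sim\chi^2_{kh}$. Apply the same tail bound on a $1/2$-net of size $5^{2kd}$. ∎

Let $\Lambda\ge1$ be the least number that can replace $e^{Ct}$ in the writing and reading estimates for every $k$, and that also satisfies
$$\Lambda^{-1}\|w\|\le\|\nabla\Phi_{k,m}(x)w\|\le\Lambda\|w\|\qquad(k\le m,\ x\text{ regular}). \tag{8}$$
Summing (7) over $j$, taking a union bound over $k$ and enlarging $C$ gives
$$\mathbb P(\Lambda>e^{Ct})\le e^{-td}\qquad(t\ge1). \tag{9}$$

Moreover, $\mathbb E\Lambda^q$ is bounded in terms of $q$ and $a$. Indeed, the constraints with $k\ge k_0$ fail at level $e^{Ct}$ with probability $O(e^{-tk_0d})$. For large $k_0$, their best constant therefore has a bounded moment of order $2q$. The remaining constraints cost a factor polynomial in $|W_2|,\dots,|W_{2k_0}|$. For (8), this follows by factoring through layer $k_0$ and noting that concatenation never decreases Euclidean norm.

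Finally, (8), continuity and the identity $\Phi_{k,m}(x)=\nabla\Phi_{k,m}(x)x$ give, for all $x,x'$,
$$\|\Phi_{k,m}(x)-\Phi_{k,m}(x')\|\le\Lambda\|x-x'\|,\qquad\|x\|\le\Lambda\|\Phi_{k,m}(x)\|. \tag{10}$$

### D.2. Finite perturbations

Put $n=\lceil\log_2N\rceil\le3\log N$ and $k_j=\min(2^j,N)$. The *windows* are $I_j=(k_j,k_{j+1}]$ for $0\le j<n$.

*Proof of Theorem 4.* Fix a window $(k,m]$ and let $e$ collect its perturbations. In case 1,
$$|e|^2\le\delta^2\sum_{k<i\le m}\frac{|\tilde x_{i-1}|^2}{i-1}\le\delta^2|\tilde x_m|^2.$$
In case 2, let $e_i$ be the difference between the new and old module at $\tilde x_{i-1}$. Since $\phi$ is $\sqrt2$-Lipschitz, $\|V_i\|=\sqrt a$ and $\delta\le1$,
$$\|e_i\|\le C\delta\big(\|\tilde x_{i-1}\|+\|W_i\tilde x_{i-1}\|\big).$$
By the reading estimate, $|e|\le C\Lambda\delta|\tilde x_m|$ in both cases. For an incomplete last window, we pad with zeros when using Lemma 3.

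Let $p_j=\Phi_{k_j,N}(\tilde x_{k_j})$, so that $p_0=x_N$ and $p_n=\tilde x_N$. By (10) and the writing estimate,
$$\|p_{j+1}-p_j\|\le\Lambda\|\tilde x_m-\Phi_{k,m}(\tilde x_k)\|\le C\Lambda^3\delta\|\tilde x_m\|\le b\|p_{j+1}\|,$$
where $b=C\Lambda^4\delta$. Set $K=6C\Lambda^4$. For $\delta\le1/K$ we have $b\le1/2$, and hence $\|p_{j+1}-p_j\|\le2b\|p_j\|$. Summing gives
$$\|p_n-p_0\|\le\big((1+2b)^n-1\big)\|p_0\|\le(N^{K\delta}-1)\|p_0\|.$$
The tail bound for $K$ follows from (9). ∎

### D.3. The exact constant

Return to the fixed input. Write $L_i=\nabla F_i(x_{i-1})$ and $T_{k,m}=\nabla\Phi_{k,m}(x_k)$. By Lemma 2, the $L_i$ are independent, and their laws are invariant under orthogonal transformations on the right. We have $J_i=T_{i,N}\iota_i$, where $\iota_i$ embeds $\mathbb R^d$ as the last block of $\mathbb R^{id}$.

The next lemma identifies $\gamma$. Its constants, and those derived from it, may depend on $d$ and $h$.

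**Lemma 4** (One layer). *Let $u\in\mathbb R^{(i-1)d}$ be a unit vector depending only on $L_2,\dots,L_{i-1}$. Put*
$$X_{i,m}=i\,(T_{i,m}\iota_i)^*\,T_{i-1,m}u\qquad(m\ge i).$$
*This process is independent of $L_2,\dots,L_{i-1}$, and its law does not depend on $u$. It satisfies*
$$\mathbb E\|X_{i,m}\|^2\le C,\qquad\mathbb E\|X_{i,m'}-X_{i,m}\|^2\le Ci/m\quad(m'\ge m), \tag{11}$$
$$\sum_{i=2}^N\frac{\mathbb E\|X_{i,N}\|}i=(\gamma+o(1))\log N. \tag{12}$$

*Proof.* Let $u_0=(u,L_iu)$. Let $u_1,\dots,u_d$ be the coordinate vectors of block $i$, scaled to have RMS norm one. Let $M_m$ be the Gram matrix of $T_{i,m}u_0,\dots,T_{i,m}u_d$. Then
$$(X_{i,m})_b=\sqrt{id}\,(M_m)_{0b},\qquad X_{i,i}=L_iu\sim Y,\qquad\mathbb E|M_i-I|_F^2\le C/i.$$

These vectors are linearly independent. Orthonormalizing them before applying $L_m$ gives
$$M_m-M_{m-1}=\frac1mM_{m-1}^{1/2}(\Xi_m-I)M_{m-1}^{1/2}. \tag{13}$$
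Here $\Xi_m$ is independent of the past. It is distributed as the Gram matrix of $VD\zeta_0,\dots,VD\zeta_d$, with independent standard Gaussian vectors $\zeta_b$. Since $M_i$ is a function of $L_iu$, this proves the claims about the law of the process.

As $\mathbb E\Xi_m=I$, the matrices $M_m$ form a martingale. The quantity $s_m=\mathbb E|M_m-I|_F^2$ satisfies $s_m\le s_{m-1}+C(1+s_{m-1})/m^2$, so $s_m\le C/i$. Summing the variances of the increments proves (11) and gives an $L^2$ limit $X_{i,\infty}$.

In an eigenbasis of $M$, one sees that $|M^{1/2}AM^{1/2}-A|_F\le|M-I|\,|A|_F$. Replacing $M_{m-1}$ by $I$ on the right of (13) therefore changes the sum of the increments by $O(1/i)$ in $L^2$. Thus
$$(X_{i,\infty})_b=(L_iu)_b+\sqrt{id}\sum_{m>i}\frac{(\Xi_m)_{0b}}m+O_{L^2}(i^{-1/2}).$$

For $1\le b\le d$, the entries $\Xi_{0b}=\zeta_0^TDPD\zeta_b/d$ are centered and uncorrelated. Their variance is
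$$\frac{\mathbb E|DPD|_F^2}{d^2}=\frac{d+\sum_l\mathbb EP_{ll}^2}{d^2}=\frac\kappa d,$$
because $\mathbb ED_{ll}^4=2$ and $\mathbb EP_{ll}^2=\frac{d(d+2)}{h(h+2)}$. Since $i\sum_{m>i}m^{-2}\to1$, Lindeberg's theorem gives $X_{i,\infty}\Rightarrow Y+\sqrt\kappa\,G$.

By (11), $\mathbb E\|X_{i,\infty}\|\to\gamma$, and $\mathbb E\|X_{i,N}\|$ differs from $\mathbb E\|X_{i,\infty}\|$ by $O(\sqrt{i/N})$. Summing with weights $1/i$ proves (12). ∎

*Proof of Theorem 3.*

**Lower bound** Take $v=x_N/\|x_N\|$ in (2). Lemma 4 with $u=x_{i-1}/\|x_{i-1}\|$ gives $J_i^*x_N=\|x_{i-1}\|X_{i,N}/i$. By independence and (12),
$$\sqrt{\mathbb S^*}\ge\mathbb E\big[Z\|x_N\|\big]\ge\sum_i\frac{\mathbb E\|X_{i,N}\|}i=(\gamma+o(1))\log N. \tag{14}$$

**Order of growth** The martingale $\|x_i\|^2$ has second moment at most $\prod_l(1+5/l^2)$. Hence $\|x_i\|\to R$ almost surely, with $\mathbb ER^2=1$, and $R>0$ by (10). The variables $R_j=\sup_{i\ge2^j}\|x_i\|$ decrease to $R$. Doob's inequality bounds $\mathbb ER_0^4$ by an absolute constant.

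Define $\sigma_j(v)=\sum_{i\in I_j}\|J_i^*v\|$. Let $\Pi_j$ be the orthogonal projection onto the range of $T_{k_j,N}$. These ranges increase with $j$.

If $\|e_i\|\le1$ on $I_j$, the writing estimate shows that $\sum_{i\in I_j}J_ie_i=T_{k_{j+1},N}u$ for some $u$ with $\|u\|\le\Lambda$. By duality and (8),
$$\sigma_j(v)=\sigma_j(\Pi_{j+1}v)\le\Lambda^2\|v\|. \tag{15}$$
Therefore
$$Z\le R_0\Lambda^2n. \tag{16}$$
This proves $\mathbb S^*\le C\log^2N$, with $C$ depending only on $a$.

**Reduction to small subspaces** Fix $\eta\in(0,1)$ and a large integer $\ell$. Let $\mathcal J=\{j:\sqrt n\le j\le n-2\}$, and take $N$ so large that $\sqrt n\ge\ell$. By (15),
$$\sigma_j(v)\le\sigma_j(\Pi_{j-\ell}v)+\Lambda^2\|(\Pi_{j+1}-\Pi_{j-\ell})v\|. \tag{17}$$
For unit $v$, the squares of the last norms sum to at most $\ell+1$. The last terms of (17) therefore sum to at most $\Lambda^2\sqrt{(\ell+1)n}$.

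For $j\in\mathcal J$, put $k=2^j$. Let $E_j\subset\mathbb R^{kd}$ be the range of $T_{2^{j-\ell},k}$, and define the seminorm $f_j(u)=\sigma_j(T_{k,N}u)$. We can write $\Pi_{j-\ell}v=T_{k,N}u$ with $u\in E_j$.

With probability tending to one, (7) holds with $t=1$ at every starting layer $2^{j-\ell}$ with $j\in\mathcal J$. Summing it from the $\ell$-th doubling onward gives $\|u\|\le\exp(C2^{-\ell/4})$. For large $\ell$ this is at most $1+\eta$, so
$$\sigma_j(\Pi_{j-\ell}v)\le(1+\eta)\max_{u\in E_j,\ \|u\|=1}f_j(u). \tag{18}$$

**From maxima to averages** Let $\bar f_j$ and $b_j$ be the mean and maximum of $f_j$ on the whole unit sphere of $\mathbb R^{kd}$. By (8) and (15), $b_j\le\Lambda^3$.

The seminorm $f_j$ depends only on the $L_i$ with $i>k$, so it is independent of $E_j$. For an orthogonal $O$ on $\mathbb R^{kd}$, replacing each of these $L_i$ by $L_i(O\oplus I)$ turns $f_j$ into $f_j\circ O$ without changing its law. We may therefore treat $E_j$ as a uniformly random subspace of dimension $2^{-\ell}kd$, independent of $f_j$.

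At a uniform unit vector, Lévy's inequality gives $f_j\le\bar f_j+\eta b_j$ except with probability $2e^{-c\eta^2kd}$. Applying this on an $\eta$-net of the unit sphere of $E_j$ yields
$$\max_{u\in E_j,\ \|u\|=1}f_j(u)\le\bar f_j+2\eta b_j, \tag{19}$$
except with probability $2(3/\eta)^{2^{-\ell}kd}e^{-c\eta^2kd}$. For large $\ell$, the sum of these probabilities over $\mathcal J$ tends to zero.

**Summing the averages** For a fixed unit vector $u$, Lemma 4 gives
$$f_j(u)=\sum_{i\in I_j}\frac{\|T_{k,i-1}u\|\,\|X_{i,N}\|}i.$$
The two factors in each term are independent, and the first has second moment one. Hence $\bar f_j$ is bounded in $L^2$. By (12),
$$\sum_{j\in\mathcal J}\mathbb E\bar f_j\le(\gamma+o(1))\log N.$$

Let $j<j'$ belong to $\mathcal J$. By (11), replacing $N$ by $2^{j'}$ changes $\bar f_j$ by at most $C2^{-(j'-j)/2}$ in $L^2$. The modified variable is independent of $\bar f_{j'}$. Thus $|\operatorname{Cov}(\bar f_j,\bar f_{j'})|\le C2^{-(j'-j)/2}$, and $\sum_{j\in\mathcal J}\bar f_j$ has variance $O(n)$. Chebyshev's inequality gives
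$$\sum_{j\in\mathcal J}\bar f_j\le(\gamma+\eta)\log N \tag{20}$$
with probability tending to one.

**Conclusion** Use (15) for the windows outside $\mathcal J$ and (17)–(20) for those inside. With probability tending to one,
$$Z\le R_0\Lambda^2\Big(\sqrt n+2+\sqrt{(\ell+1)n}\Big)+(1+\eta)R_{\lceil\sqrt n\rceil}\Big((\gamma+\eta)\log N+2\eta\Lambda^3n\Big).$$
Since $\eta$ is arbitrary, $(Z/\log N-\gamma R)_+\to0$ in probability. By (16) the convergence also holds in $L^2$. Together with (14) and $\mathbb ER^2=1$, this proves $\mathbb S^*/\log^2N\to\gamma^2$.

It follows that $\min(Z/\log N,\gamma R)^2$ has mean tending to $\mathbb E(\gamma R)^2$, so it converges to $(\gamma R)^2$ in $L^1$. Hence $Z/\log N\to\gamma R$ in probability. Dividing by $\|x_N\|\to R>0$ completes the proof. ∎

## E. Scope

**Gaussian output matrices** Theorem 4 also holds when $V_i$ has i.i.d. $\mathcal N(0,1/h)$ entries, at all depths before the first layer with $|V_i|>3$. This covers depth $N$ with probability at least $1-Ne^{-h/2}$.

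To see this, note that sign flips preserve $|V_i|$, so the argument of Lemma 2 still applies. In the distortion estimate, replace $\xi_i$ by $|V_i|_F^2/d$ whenever $|V_i|>3$. The new variable has mean one. It satisfies (6), by Hanson–Wright given $V_i$ and the chi-square bound for $|V_i|_F^2$. The remaining steps change only by constants.

**Exact normalization** If the stream is divided by its actual RMS norm after every concatenation, homogeneity shows that the output is $x_N/\|x_N\|$. Theorem 4 then bounds the change in this output by $2(N^{K\delta}-1)$.

**Limitations** The upper bounds concern bias-free ReLU modules. They do not cover softmax attention, or exact LayerNorm applied only inside a branch. The constants in Theorem 4 are large and have not been optimized. The results bound the movement of features and do not assert that training reduces the loss.
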